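# Hyperplane Arrangements Separating Typical Vertex Classes and Classes of Given Size in $n$-Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $h(C)$ be the least number of binary hidden neurons with which a network with one hidden layer recognizes a set $C$ of vertices of the $n$-cube. For almost all $C$ we determine $h(C)$ up to the constant in its second-order term: $h(C)=2^n/n^2+\Theta(2^n\log n/n^3)$. We also determine the worst case for every prescribed cardinality. Uniformly for $2\le k\le 2^{n-1}$, the maximum of $h(C)$ over all classes of $k$ vertices has order $k\log(2^n/k)/(n\log k)$.

**Keywords:** threshold networks, hidden units, hypercube, hyperplane arrangements, decision lists, second moment method, additive energy

## 1 Introduction

A feedforward network with one hidden layer of binary neurons can realize every Boolean function of $n$ inputs, provided the layer is wide enough. Each hidden neuron reports on which side of a hyperplane the input lies, and the output neuron applies one more hyperplane to these reports. The width $h(C)$ needed to recognize a class $C$ of inputs is therefore a quantity attached to hyperplane arrangements.

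Wenzel, Ay and Pasemann [14] proved that the worst case $h_n=\max_C h(C)$ satisfies
$$2^{n/2}-\frac{n^2}{2}<h_n\le\frac{3}{n+2}\,2^n,$$
and they asked how $h(C)$ is distributed over all classes. Better bounds for $h_n$ are known. The counting method of [7], [5] gives a lower bound of order $2^n/n^2$; see also [4]. Improving on [1], Johnston [9] recently showed that for $n\ge3000$ every class is a union of at most $2000\cdot 2^n/n^2$ hyperplane sections of the cube. By [14, Proposition 3.8], this gives $h_n\le 4000\cdot 2^n/n^2$.

We go beyond these bounds in two directions. All logarithms are to base 2. First, for all but a doubly exponentially small fraction of the classes,
$$\frac{2^n}{n^2}\Big(1+\frac{\log n-O(1)}{n}\Big)\le h(C)\le\frac{2^n}{n^2}\Big(1+\frac{9.5\log n+O(1)}{n}\Big).\tag{1.1}$$
The new part is the upper bound. The sections used in [9] are products, whereas ours come from hyperplanes with random integer weights of about $n$ bits. The upper bound is proved for almost all classes, and we do not claim it for $h_n$.

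Second, let $h_{n,k}$ be the worst case among classes of $k$ vertices. Then
$$h_{n,k}=\Theta\Big(\frac{k\log(2^n/k)}{n\log k}\Big)\qquad(2\le k\le 2^{n-1}),\tag{1.2}$$
with absolute constants. When $\log k$ is proportional to $n$, the upper bound is within reach of the methods of [9], and we use a theorem from that paper for the densest classes. The new part is the bound $h(C)=O(|C|/\log|C|)$, which holds in every dimension. It cannot be obtained by writing $C$ as a union of sections.

Section 2 fixes the notation and shows that a section can be implemented by essentially one hidden neuron instead of two. Sections 3 and 4 contain the upper bounds in (1.1) and (1.2). Section 5 supplies the lower bounds and collects the results in Theorems 5.3 and 5.4. Open questions follow in the last section.

## 2 Definitions and Elementary Results

Put $W_n=\{1,-1\}^n$. A *threshold function* is a function $\mathbf 1[g>0]$ on $W_n$, where $g$ is affine and has no zero in $W_n$. It is the indicator of one side of an oriented hyperplane that avoids the vertices. The following definition is equivalent to [14, Definitions 2.2 and 2.3].

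**Definition 2.1** For $C\subseteq W_n$, let $h(C)$ be the least $l\geq 0$ for which there are threshold functions $\tau_1,\dots,\tau_l$ and real numbers $b_0,\dots,b_l$ such that $b_0+\sum_i b_i\tau_i$ is positive on $C$ and negative on $W_n\setminus C$. Put
$$h_{n,k}:=\max\{h(C):C\subseteq W_n,\ |C|=k\}.$$

**Remark:** We have $h(C)=h(W_n\setminus C)$, so it suffices to consider $k\le 2^{n-1}$. The indicator of a single vertex $z$ is the threshold function $\mathbf 1[\langle z,x\rangle>n-1]$. Hence $h(C)\le|C|$.

**Definition 2.2** A *section* of $W_n$ is the set of zeros in $W_n$ of an affine function.

The next facts are standard; for (i), compare [12].

**Lemma 2.3** *Let $K\subseteq\mathbb R^n$ be an affine subspace of dimension $r$.*

(i) *$K$ projects bijectively onto some $r$ coordinates. In particular, $|K\cap Z^n|\le|Z|^r$ for every finite $Z\subseteq\mathbb R$.*

(ii) *$K\cap W_n$ is a section.*

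(iii) *The indicator of a section is a difference of two threshold functions.*

**Proof.** For (i), take a nonsingular $r\times r$ submatrix of a basis matrix of the direction space of $K$. For (ii), take a generic linear combination of equations defining $K$. For (iii), note that $\mathbf 1[g=0]=\mathbf 1[g>-\eta]-\mathbf 1[g>\eta]$ on $W_n$ for small $\eta>0$. $\square$

We shall use decision lists in the sense of [13], with sections as tests.

**Definition 2.4** Let $D\subseteq W_n$ and $\omega:D\to\{1,-1\}$. A *list* for $\omega$ is a sequence $(S_1,\sigma_1),\dots,(S_l,\sigma_l)$ of sections and signs such that every $x\in D$ lies in some $S_i$, and the least such $i$ satisfies $\sigma_i=\omega(x)$. The least length of a list is denoted by $\operatorname{len}(\omega)$.

Single vertices are sections, and they can be put at the head of a list. Thus $\operatorname{len}(\omega)\le|D|$, and changing one value of $\omega$ changes $\operatorname{len}(\omega)$ by at most 1.

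Lemma 2.3 (iii) spends two hyperplanes on each section. The following result removes the factor 2 at a small additive cost.

**Proposition 2.5** *Assume $1\le d<n$ and $C\subseteq W_n=W_d\times W_{n-d}$. For $u\in W_d$, define $\omega_u:W_{n-d}\to\{1,-1\}$ by $\omega_u(y)=1$ if and only if $(u,y)\in C$. Then*
$$h(C)\le 2^{n-d}+\sum_{u\in W_d}\operatorname{len}(\omega_u).$$

**Proof.** For each $v\in W_d$ choose a shortest list $(S_{v,i},\sigma_{v,i})_i$ for $\omega_v$. Let $S_{v,i}$ be the zero set of the affine function $g_{v,i}$, scaled so that its nonzero values on $W_{n-d}$ have modulus at least $2d$. Put
$$\tau_{v,i}(u,y):=\mathbf 1\big[g_{v,i}(y)+\langle u,v\rangle-d+1>0\big].$$
The number $\langle u,v\rangle-d+1$ equals 1 for $u=v$ and lies in $[1-2d,-1]$ otherwise. So $\tau_{v,i}$ is a threshold function, and
$$\tau_{v,i}(u,y)=\mathbf 1[g_{v,i}(y)>0]+\mathbf 1[u=v]\,\mathbf 1[y\in S_{v,i}].$$
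Consequently
$$\sum_{v,i}\sigma_{v,i}2^{-i}\tau_{v,i}(u,y)=J(y)+\sum_i\sigma_{u,i}2^{-i}\mathbf 1[y\in S_{u,i}],$$
where $J$ does not depend on $u$. The last sum has the sign of its first nonzero term, which is $\omega_u(y)$. It remains to subtract $J$, which is a linear combination of the $2^{n-d}$ threshold functions $\mathbf 1[y=y_0]$, $y_0\in W_{n-d}$. $\square$

We also recall some inequalities for a uniformly distributed $x\in W_M$.

**Proposition 2.6**

(i) *For $v\in\mathbb R^M$ one has $\mathbb E e^{\langle v,x\rangle}\le e^{|v|^2/2}$. Hence $\mathbb P[|\langle v,x\rangle|\ge s]\le2e^{-s^2/(2|v|^2)}$ for $v\neq0$ and $s>0$.*

(ii) *If changing one coordinate changes $f$ by at most 1, then $\operatorname{Var}f\le M$ and $\mathbb P[f\ge\mathbb Ef+s]\le e^{-2s^2/M}$ for $s>0$.*

(iii) *If $f$ is a polynomial of degree at most 2 and $q\ge2$, then $\|f\|_q\le(q-1)\|f\|_2$.*

**Proof.** Parts (i) and (ii) are the inequalities of Hoeffding, Efron–Stein and McDiarmid; see [6]. Part (iii) is Bonami's inequality; see [11, Chapter 9]. $\square$

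## 3 A Typical Case Upper Bound for $h(C)$

We shall construct a random section with almost $m^2$ points in an arbitrary dense subset of an $m$-cube. Making a random labelling constant on this section will hardly change the distribution of the labelling. On average, one entry of a list therefore disposes of almost $m^2$ points. Comparing a planted distribution with the uniform one is a familiar device [2], as is the use of random subset sums as hash functions [8]. The main work here is to control the linear dependencies among the points of the section.

**Conventions:** Let $m$ be large and put $V:=\{1\}\times W_{m-1}\subseteq W_m$. Any two distinct points of $V$ are linearly independent. Up to and including Proposition 3.5, we fix
$$D\subseteq V,\qquad |D|=2^{m-L},\qquad 1\le L\le4\log m,$$
and put
$$N:=m^2-\tfrac72m\log m-c_0L^2m,\qquad p:=N/|D|.$$
The absolute constant $c_0$ is chosen in the proof of Proposition 3.5. Until then, all other constants are independent of $c_0$ and $D$, and $m$ is large in terms of $c_0$. In particular, $N=(1-o(1))m^2$.

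Let $v_j$ be the volume of the $j$-dimensional unit ball. We use the standard estimates
$$\frac{v_{j-1}}{v_j}=\sqrt{\frac j{2\pi}}\Big(1+\frac1{4j}+O(j^{-2})\Big),\qquad \frac{v_{j-1}}{v_j}\le\sqrt j.\tag{3.1}$$
Define
$$R:=\frac{2v_{m-1}}{v_m\sqrt m\,p},\qquad\theta:=\frac{\sqrt m}R.$$
Then $R=\Theta(2^{m-L}/m^2)$ and
$$\log(1/\theta)=m-\tfrac52\log m-L+O(1).\tag{3.2}$$
Let $\Gamma$ be the lattice of vectors in $\mathbb Z^m$ with even coordinate sum. Choose $w$ uniformly among the points of $\Gamma$ with $|w|\le R$, and put
$$S_w:=\{x\in D:\langle w,x\rangle=0\}.$$

**Lemma 3.1**

(i) *The probability $\mathbb P[x\in S_w]$ is the same for all $x\in D$, and equals $p(1+O(m^{-2}))$.*

(ii) *For distinct $x,x'\in D$ and $\rho:=\langle x,x'\rangle/m$,*
$$\mathbb P[x,x'\in S_w]=p^2\Big(1-\frac1{2m}+O(m^{-2})\Big)(1-\rho^2)^{-1/2}.$$

(iii) *Any $r$ linearly independent points of $D$ all lie in $S_w$ with probability at most $3\theta^r$.*

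**Proof.** Consider a lattice of rank $j\le m$ and determinant $\Delta$ with a basis of vectors of length at most 2. Its fundamental parallelepiped has diameter at most $2m$. Comparison with the balls of radii $R\pm2m$ shows that it has
$$(1+O(m^2/R))\,v_jR^j/\Delta\tag{3.3}$$
points of length at most $R$. This applies to $\mathbb Z^j$ and to $\Gamma$, which has determinant 2. It also applies to $A_{j-1}:=\{z\in\mathbb Z^j:\sum z_i=0\}$, which has determinant $\sqrt j$, and to orthogonal sums of such lattices.

(i) The integer vectors orthogonal to $x$ belong to $\Gamma$ and form a lattice isometric to $A_{m-1}$. Now use (3.3) and the definition of $R$.

(ii) Let $x,x'$ differ in $j$ coordinates, so that $1\le j\le m-1$. The integer vectors orthogonal to both form a lattice isometric to $A_{j-1}\oplus A_{m-j-1}$. Its determinant is $\sqrt{j(m-j)}=\frac m2\sqrt{1-\rho^2}$. By (3.3), the probability is
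$$(1+O(m^2/R))\,p^2\,\frac{v_{m-2}v_m}{v_{m-1}^2}\,(1-\rho^2)^{-1/2},$$
and (3.1) gives the assertion.

(iii) By Lemma 2.3 (i), a vector orthogonal to the $r$ points is determined by some fixed $m-r$ of its coordinates. These form a point of $\mathbb Z^{m-r}$ of length at most $R$. So the probability is at most $3R^{-r}v_{m-r}/v_m\le3\theta^r$. $\square$

Matrices will carry the Frobenius scalar product and norm. For $x\in W_m$ and $T\subseteq W_m$, put $\psi(x):=xx^{\mathsf T}-I$ and $\Psi(T):=\sum_{x\in T}\psi(x)$. Then
$$\langle\psi(x),\psi(x')\rangle=\langle x,x'\rangle^2-m.\tag{3.4}$$
Put also $t:=\lceil m^{1/3}\rceil$ and $\varepsilon:=m^{-1/8}$.

**Definition 3.2** A set $S\subseteq D$ is *regular*, with constant $c_1$, if the following conditions hold.

(a) $\big||S|-N\big|\le c_1Lm$.

(b) $\|\Psi(S)\|\le c_1Lm^2$.

(c) $\langle x,x'\rangle^2\le m\log^2m$ for all distinct $x,x'\in S$.

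(d) In every $t$-element subset of $S$, the average of $\langle x,x'\rangle^2$ over pairs of distinct points is at most $(1+\varepsilon)m$.

**Lemma 3.3** *For a suitable absolute constant $c_1$, the set $S_w$ is regular with probability at least $1/2$.*

**Proof.** Let $\mathbb E_D$ and $\mathbb P_D$ refer to independent uniform points $x,x'\in D$, and put $\rho=\langle x,x'\rangle/m$. Since $D$ has density $2^{-L}$ in $W_m$, Proposition 2.6 (i) gives
$$\mathbb P_D[|\rho|\ge s]\le2^{L+1}e^{-ms^2/2}.\tag{3.5}$$
By integration, $\mathbb E_D\rho^4=O(L^2/m^2)$. Thus the quantity $\xi:=m^{-2}+\rho^4+\sqrt m\,\mathbf 1[|\rho|>1/2]$ satisfies
$$\mathbb E_D\,\xi=O(L^2/m^2).\tag{3.6}$$

Next put $\bar\psi:=\mathbb E_D\psi(x)$. The quadratic polynomial $f(x):=\langle\bar\psi,\psi(x)\rangle$ on $W_m$ has $\|f\|_2=\sqrt2\|\bar\psi\|$. By Hölder's inequality and Proposition 2.6 (iii),
$$\|\bar\psi\|^2=\mathbb E_Df\le\sqrt2\,\|f\|_{2L}\le4L\|\bar\psi\|.$$
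In view of (3.4), we obtain
$$\|\bar\psi\|\le4L,\qquad\mathbb E_D(\rho^2-1/m)=\|\bar\psi\|^2/m^2\le16L^2/m^2.\tag{3.7}$$

*Conditions (a) and (b).* For distinct points of $V$ we have $(1-\rho^2)^{-1/2}\le\sqrt m$. For $|\rho|\le1/2$ we have $(1-\rho^2)^{-1/2}=1+\rho^2/2+O(\rho^4)$. By Lemma 3.1, the events $x\in S_w$ and $x'\in S_w$ therefore have covariance
$$p^2\big(\tfrac12(\rho^2-1/m)+O(\xi)\big)\qquad(x\ne x').$$
For $x=x'$ the covariance is at most $2p$, and $\rho^2-1/m$ is positive. Summing over all pairs and using (3.6) and (3.7), we get
$$\operatorname{Var}|S_w|\le2N+N^2\,\mathbb E_D\big[\tfrac12(\rho^2-1/m)+O(\xi)\big]=O(L^2m^2).$$
Now weight each covariance by (3.4), which equals $m^2(\rho^2-1/m)$. Since $|\rho^2-1/m|\le1$ and $(\rho^2-1/m)^2\le\xi$, this gives
$$\mathbb E\|\Psi(S_w)-\mathbb E\Psi(S_w)\|^2\le2Nm^2+O(N^2m^2\,\mathbb E_D\xi)=O(L^2m^4).$$
By Lemma 3.1 (i), $\mathbb E|S_w|=N+O(1)$ and $\mathbb E\Psi(S_w)=(\mathbb E|S_w|)\,\bar\psi$. So Chebyshev's inequality shows that, for large $c_1$, each of (a) and (b) fails with probability at most $1/10$.

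*Condition (c).* By Lemma 3.1 (ii) and (3.5), the expected number of violating pairs is at most
$$2\sqrt m\,N^2\,2^{L+1}e^{-(\log m)^2/2}=o(1).$$

*Condition (d).* Call a sequence of at most $t$ vertices *tame* if any two of its terms satisfy the inequality in (c). Since $t\sqrt m\log m=o(m)$, its Gram matrix has all eigenvalues in $[m/2,2m]$. In particular, its terms are linearly independent.

Fix a tame sequence $x_1,\dots,x_{j-1}$ with $j\le t$. The matrix $Q:=\frac1m\sum_{i<j}x_ix_i^{\mathsf T}$ has trace $j-1$ and eigenvalues $\mu_1,\dots,\mu_m\in[0,2]$. Let $x$ be uniform in $W_m$, let $g$ be a standard Gaussian vector, and put $s:=\varepsilon/8$. By Proposition 2.6 (i),
$$\mathbb E_xe^{s\,x^{\mathsf T}Qx}=\mathbb E_g\mathbb E_xe^{\sqrt{2s}\langle Q^{1/2}g,x\rangle}\le\mathbb E_ge^{s\,g^{\mathsf T}Qg}=\prod_i(1-2s\mu_i)^{-1/2}\le e^{s(1+4s)(j-1)}.$$
The last step uses $-\ln(1-z)\le z+z^2$ for $0\le z\le1/2$.

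Now let $x_1,\dots,x_t$ be independent and uniform in $W_m$, and put $Z:=\frac1m\sum_{i<j}\langle x_i,x_j\rangle^2$. Integrating out $x_t,x_{t-1},\dots$ in turn gives
$$\mathbb E\big[e^{sZ}\mathbf 1_{\rm tame}\big]\le e^{s(1+4s)\binom t2}.$$
By Markov's inequality, at most $2^{mt}e^{-\varepsilon^2t(t-1)/32}$ tame sequences have $Z>(1+\varepsilon)\binom t2$. By Lemma 3.1 (iii), the expected number of these inside $S_w$ is at most
$$3\big(2^m\theta\,e^{-\varepsilon^2(t-1)/32}\big)^t.$$
This is $o(1)$, because $2^m\theta\le m^7$ and $\varepsilon^2t\ge m^{1/12}$. Hence the probability that (c) holds and (d) fails is $o(1)$. $\square$

A regular set cannot have too many points in any subspace.

**Lemma 3.4** *Let $S$ be regular, and let $T\subseteq S$ span a linear space of dimension $r$.*

(i) *If $r\le(1-2\varepsilon)m$, then $|T|\le r/\varepsilon$.*

(ii) *If $r>(1-2\varepsilon)m$, then $|T|\le N-(m-r)m+c_2L^2m$, where $c_2:=16c_1^2+c_1$.*

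**Proof.** (i) If $|T|<t$, then $T$ is linearly independent by (c), and $|T|=r$. Otherwise, let $G$ be the Gram matrix of $T$. Averaging (d) over the $t$-element subsets of $T$ gives
$$\|G\|^2\le|T|m^2+(1+\varepsilon)|T|^2m.$$
We use the well-known inequality $(\operatorname{tr}G)^2\le r\|G\|^2$, which is Cauchy–Schwarz for the nonzero eigenvalues (cf. [3]). Since $\operatorname{tr}G=|T|m$, it yields $|T|\,(m-(1+\varepsilon)r)\le rm$. The second factor on the left is at least $\varepsilon m$.

(ii) Put $j:=m-r<2\varepsilon m$ and $U:=S\setminus T$. If $|U|\ge jm$, the assertion follows from (a). So assume $|U|<jm$. Then $|T|\ge m^2/2$. On the orthogonal complement of $T$, which has dimension $j$, the matrix $\Psi(T)$ acts as multiplication by $-|T|$. Hence
$$\|\Psi(T)\|\ge\sqrt j\,m^2/2.$$
On the other hand, (3.4) and (c) give
$$\|\Psi(U)\|^2\le|U|m^2+|U|^2m\log^2m\le jm^4\Big(\frac1m+2\varepsilon\log^2m\Big)\le\frac{jm^4}{16}.$$
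Thus $\|\Psi(S)\|\ge\sqrt j\,m^2/4$, and (b) forces $j\le16c_1^2L^2$. By (a), $|T|\le N+c_1Lm\le N-jm+c_2L^2m$. $\square$

**Proposition 3.5** *For a suitable absolute constant $c_0$, let $S$ be distributed as $S_w$ conditioned on being regular. Then*
$$\sum_{T\subseteq D,\ |T|\ge2}\mathbb P[T\subseteq S]^2\le2^{-3m/2}.$$

**Proof.** We take $c_0\ge c_1$, so that $|S|\le m^2$. Let $S'$ be an independent copy of $S$. The sum is the expected number of subsets of $S\cap S'$ with at least two elements. It is therefore at most $\sum_{r=2}^mE_r$, where
$$E_r:=\mathbb E\big[2^{|S\cap S'|}\,\mathbf 1[\dim\operatorname{span}(S\cap S')=r]\big].$$
If the dimension is $r$, then $S'$ contains a linearly independent $r$-element subset of $S$. Given $S$, Lemmas 3.1 (iii) and 3.3 bound the probability of this by
$$6\binom{|S|}r\theta^r\le6\Big(\frac{em^2\theta}r\Big)^r.$$

For $2\le r\le(1-2\varepsilon)m$, Lemma 3.4 (i) and (3.2) give
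$$E_r\le6\,(2^{1/\varepsilon}em^2\theta)^r\le6\cdot2^{-0.9mr}\le6\cdot2^{-1.8m}.$$

For larger $r$ we have $em^2\theta/r\le2em\theta=:2^{-q}$, where $q=m-\frac72\log m-L+O(1)$ and $q\le m$. Lemma 3.4 (ii) shows that $E_r\le6\cdot2^{\beta}$ with
$$\beta=N-(m-r)m+c_2L^2m-qr\le N-qm+c_2L^2m\le(O(1)-c_0)L^2m.$$
We choose $c_0$ so large that $\beta\le-2m$. Then $\sum_rE_r\le6m\,2^{-1.8m}\le2^{-3m/2}$. $\square$

Let $\phi(D)$ denote the mean of $\operatorname{len}(\omega)$ over all $\omega:D\to\{1,-1\}$. We can now estimate this mean.

**Proposition 3.6** *One has*
$$\phi(V)\le\frac{|V|}{m^2}\Big(1+\frac{3.5\log m+O(1)}m\Big).$$

**Proof.** Let $D\subseteq V$ with $|D|\ge2^m/m^4$, and let $S$ be as in Proposition 3.5. Independently, choose a uniform labelling $\omega$ of $D$ and a uniform sign $\sigma$. Let $\omega'$ equal $\sigma$ on $S$ and $\omega$ on $D\setminus S$.

With respect to the uniform distribution, $\omega'$ has the density
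$$\Lambda(\omega)=\mathbb E_{S,\sigma}\prod_{x\in S}(1+\sigma\omega(x))=\sum_{T\subseteq D,\ |T|\text{ even}}\mathbb P[T\subseteq S]\prod_{x\in T}\omega(x).$$
The products on the right are orthonormal, so $\operatorname{Var}\Lambda\le2^{-3m/2}$ by Proposition 3.5. Proposition 2.6 (ii) gives $\operatorname{Var}(\operatorname{len})\le2^m$. Hence
$$|\mathbb E\operatorname{len}(\omega')-\phi(D)|=|\operatorname{Cov}(\operatorname{len},\Lambda)|\le2^{-m/4}.$$

The set $S$ is the intersection of $D$ with a section. Putting this section, with the sign $\sigma$, in front of a list for $\omega|_{D\setminus S}$ produces a list for $\omega'$. Therefore $\mathbb E\operatorname{len}(\omega')\le1+\mathbb E\,\phi(D\setminus S)$, and some value of $S$ satisfies
$$\phi(D)\le1+2^{-m/4}+\phi(D\setminus S).\tag{3.8}$$
By regularity, this value has at least $\nu(|D|)$ elements, where
$$\nu(i):=m^2-\tfrac72m\log m-(c_0+c_1)\,m\log^2(2^m/i).$$

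Start with $D=V$ and apply (3.8) until fewer than $2^m/m^4$ points remain. The remainder contributes at most $2^m/m^4$. The function $\nu$ is positive and increasing for $2^m/m^4\le i\le|V|$. So every step but the last, passing from $i$ points to $i'$ points, satisfies $\sum_{i'<j\le i}1/\nu(j)\ge1$. The number of steps is therefore at most
$$1+\sum_{2^m/m^4\le j\le|V|}\frac1{\nu(j)}\le1+\frac1{m^2}\sum_{j=1}^{|V|}\Big(1+\frac{3.5\log m+O(\log^2(2^m/j))}m\Big).$$
Since $\sum_{j\le|V|}\log^2(2^m/j)=O(|V|)$, the assertion follows. $\square$

**Theorem 3.7** *For large $n$, all but a fraction $\exp(-2^{n+1}/n^6)$ of the sets $C\subseteq W_n$ satisfy*
$$h(C)\le\frac{2^n}{n^2}\Big(1+\frac{9.5\log n+O(1)}n\Big).$$

**Proof.** Put $d:=\lceil3\log n\rceil$ and $m:=n-d+1$, and identify $W_{n-d}$ with $V$. For uniformly random $C$, let $X:=\sum_u\operatorname{len}(\omega_u)$ as in Proposition 2.5. Since $m^{-2}=n^{-2}(1+(6\log n+O(1))/n)$, Proposition 3.6 gives
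$$\mathbb EX=2^d\phi(V)\le\frac{2^n}{n^2}\Big(1+\frac{9.5\log n+O(1)}n\Big).$$
Adding a vertex to $C$ or removing one changes $X$ by at most 1. By Proposition 2.6 (ii), the event $X\ge\mathbb EX+2^n/n^3$ has probability at most $\exp(-2^{n+1}/n^6)$. Finally, $h(C)\le X+2^n/n^3$ by Proposition 2.5. $\square$

## 4 Separations of Classes of Given Size

We turn to bounds that hold for every class. The following example shows that unions of sections do not suffice for (1.2).

**Example 4.1** Assume $k\le n+1$. Let $x_i$ have its first $i$ coordinates equal to $1$ and the others equal to $-1$, and put $C:=\{x_0,\dots,x_{k-1}\}$. For $i<j<l$, the point $x_i-x_j+x_l$ is a vertex outside $C$. So every section contained in $C$ has at most two points, and writing $C$ as a union takes at least $k/2$ sections.

We shall therefore allow sections to leave $C$. Points of $C$ will be covered at least twice, and all other vertices at most once. The construction rests on the following bound for additive energy.

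**Proposition 4.2** *For $A\subseteq\{0,1\}^n$, the equation $a_1+a_2=a_3+a_4$ has at most $|A|^{\log6}\le|A|^{13/5}$ solutions in $A^4$.*

**Proof.** This is due to Kane and Tao [10, Theorem 7]. $\square$

**Lemma 4.3** *Assume $\emptyset\ne A\subseteq W_n$ and $z\in W_n\setminus A$. The affine hull of $t$ independent uniform points of $A$ contains $z$ with probability at most $5^t|A|^{-6/5}$.*

**Proof.** After an affine change of coordinates, the cube is $\{0,1\}^n$ and $z=0$. Put $a:=|A|$. If the affine hull contains $0$, then the set of chosen points is linearly dependent. It therefore contains a *circuit*, that is, a minimal linearly dependent set. A circuit in $A$ has at least three points, because two distinct nonzero $0/1$-vectors are independent.

We show that $A$ has at most $4^ja^{j-6/5}$ ordered circuits $(x_1,\dots,x_j)$ for each $j\geq3$. This suffices, since $\sum_j\binom tj4^j\le5^t$.

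For such a circuit, put $G:=\operatorname{span}(x_3,\dots,x_j)$ and $F:=\operatorname{span}(x_4,\dots,x_j)$. Then $\dim G=j-2$, $x_1\notin G$, and
$$x_2-\lambda x_1=w\qquad\text{for some }\lambda\ne0,\ w\in G\setminus F.$$

*Circuits with $\lambda\ne\pm1$.* Fix $x_3,\dots,x_j$, and choose $j-2$ coordinates onto which $G$ projects bijectively. Fix the entries of $x_1$ and $x_2$ in these coordinates, in one of $4^{j-2}$ ways. Let $w_1,w_2\in G$ be the vectors with the same entries there. Then
$$x_2-w_2=\lambda(x_1-w_1)\ne0,\tag{4.1}$$
because the difference of the two sides lies in $G$ and vanishes in the chosen coordinates.

If $w_1$ and $w_2$ were both $0/1$-vectors, (4.1) would force $\lambda=\pm1$. So one of them has an entry outside $\{0,1\}$, say in coordinate $i$. Both sides of (4.1) are nonzero in this coordinate. Thus $\lambda$ is determined by the $i$-th entries of $x_1$ and $x_2$, and takes at most four values. Given $\lambda$, the vector $x_2-\lambda x_1=w_2-\lambda w_1$ determines $x_1$ and $x_2$, since $0,1,-\lambda,1-\lambda$ are distinct. Hence there are at most $4^{j-1}a^{j-2}$ circuits of this kind.

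*Circuits with $\lambda=\pm1$.* Fix $\lambda$ and $x_4,\dots,x_j$. Let $r(w)$ be the number of pairs $(x_1,x_2)\in A^2$ with $x_2-\lambda x_1=w$. By Proposition 4.2, $\sum_wr(w)^2\le a^{13/5}$.

Let $\Pi$ be the set of pairs $(x_3,w)$ arising from circuits. We apply Lemma 2.3 (i) twice. Each $x_3$ occurs in at most $3^{j-2}$ pairs, because $w\in G$ has its entries in a fixed set of three numbers. Each $w$ occurs in at most $2^{j-2}$ pairs, because $x_3\in F+\mathbb Rw$. By Cauchy–Schwarz,
$$\sum_{(x_3,w)\in\Pi}r(w)\le(3^{j-2}a)^{1/2}\,(2^{j-2}a^{13/5})^{1/2}=6^{(j-2)/2}a^{9/5}.$$
So there are at most $2\cdot6^{(j-2)/2}a^{j-6/5}$ circuits of this kind. The two counts add up to at most $4^ja^{j-6/5}$. $\square$

The exponent $6/5$ exceeds 1. This allows a new section to avoid all the outside vertices met by earlier sections.

**Theorem 4.4** *For all $n$ and all $C\subseteq W_n$ with $|C|=k\ge2$,*
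$$h(C)\le(80+o(1))\frac k{\log k},$$
*where the term $o(1)$ depends only on $k$ and tends to zero as $k\to\infty$.*

**Proof.** Since $h(C)\le k$, we may assume that $k$ is large. Put $t:=\lfloor\frac1{20}\log k\rfloor$. We choose sections $S_1,S_2,\dots$ one at a time. At any stage, let $A$ be the set of points of $C$ covered fewer than twice, and let $E$ be the set of covered vertices outside $C$.

As long as $|A|\ge k/\log^2k$, we select $t$ distinct points of $A$ whose affine hull avoids $E$. The vertices in this hull form the next section. Each step raises
$$\sum_{x\in C}\min\big(2,|\{i:x\in S_i\}|\big)$$
by at least $t$. So there are at most $2k/t$ steps, and Lemma 2.3 (i) gives $|E|\le k2^t$ throughout.

To see that the selection is possible, choose the $t$ points independently and uniformly from $A$. By Lemma 4.3, the probability that two of them coincide or that their hull meets $E$ is at most
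$$\frac{t^2}{|A|}+k\,10^t|A|^{-6/5}\le\frac{\log^4k}k+k^{-1/30}(\log k)^{12/5}<1.$$
Here we used $10^t\le k^{1/6}$.

When the process stops, each vertex outside $C$ lies in at most one section. Hence
$$-\tfrac32+\sum_i\mathbf 1_{S_i}+2\sum_{x\in A}\mathbf 1_{\{x\}}$$
is positive on $C$ and negative elsewhere. Lemma 2.3 (iii) gives $h(C)\le4k/t+k/\log^2k$. $\square$

For dense classes we use the following result.

**Proposition 4.5** *Assume $n\ge145$ and $1\le L\le n/128$. Every subset of $W_n$ with at least $2^{n-L}$ points contains a section with at least $n^2/(1000L)$ points.*

**Proof.** This is Johnston's theorem [9, Theorem 6]. $\square$

**Theorem 4.6** *For $2\le k\le2^{n-1}$ one has $h_{n,k}=O\big(k\log(2^n/k)/(n\log k)\big)$, with an absolute constant.*

**Proof.** Put $L:=\log(2^n/k)\ge1$. If $L\ge n/256$, or if $n$ is below a fixed constant, Theorem 4.4 suffices.

Otherwise we follow the greedy procedure of [9]. Given $C$ with $|C|=k$, repeatedly remove a largest section contained in what is left, until at most $k/n^2$ points remain. Suppose the current size lies in $(k2^{-i},k2^{1-i}]$, where $1\le i\le\lceil2\log n\rceil$. Then Proposition 4.5 applies with $L+i\le n/128$. So at most $1000(L+i)k2^{1-i}/n^2$ removals start in this range. Summing over $i$, and treating the remaining points singly, we write $C$ as a disjoint union of $O(kL/n^2)$ sections. Lemma 2.3 (iii) and $\log k\le n$ complete the proof. $\square$

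## 5 Lower Bounds for $h(C)$

The lower bounds come from the classical counting argument [7], [5]. We only need to keep track of its second-order term.

**Proposition 5.1** *Assume $P\ge j\ge1$. On a set of at most $P$ points of $\mathbb R^j$, the affine functions that vanish at none of the points produce at most*
$$2\sum_{i=0}^j\binom{P-1}i\le2\,(eP/j)^j$$
*sign patterns.*

**Proof.** This is Schläfli's bound; see [7]. $\square$

**Lemma 5.2** *For $1\le l\le2^n$, at most $2^{l(n^2-n\log n+6n)}$ sets $C\subseteq W_n$ satisfy $h(C)\le l$.*

**Proof.** By allowing zero coefficients, we may assume that exactly $l$ threshold functions are used. By Proposition 5.1, each can be chosen in at most $2(e2^n/n)^n$ ways. Together they map $W_n$ to at most $2^n$ points of $\mathbb R^l$, which leaves at most $2(e2^n/l)^l$ possibilities for $C$. The logarithm of the total is at most
$$l\,(n^2-n\log n+n\log e+1)+1+l\,(n+\log e)\le l\,(n^2-n\log n+6n).\qquad\square$$

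Combining this count with Sections 3 and 4, we arrive at the two main results.

**Theorem 5.3** *There is an absolute constant $c$ such that, for all large $n$, all but a fraction $\exp(-2^n/n^6)$ of the sets $C\subseteq W_n$ satisfy*
$$\frac{2^n}{n^2}\Big(1+\frac{\log n-8}n\Big)\le h(C)\le\frac{2^n}{n^2}\Big(1+\frac{9.5\log n+c}n\Big).$$

**Proof.** Put
$$l:=\Big\lfloor\frac{(1-1/n)\,2^n}{n^2-n\log n+6n}\Big\rfloor.$$
By Lemma 5.2, the fraction of sets with $h(C)\le l$ is at most $2^{-2^n/n}$. All other sets satisfy
$$h(C)\ge l+1\ge\frac{2^n}{n^2}\Big(1-\frac1n\Big)\Big(1+\frac{\log n-6}n\Big)\ge\frac{2^n}{n^2}\Big(1+\frac{\log n-8}n\Big).$$
The upper bound is Theorem 3.7. For large $n$, the two exceptional fractions add up to less than $\exp(-2^n/n^6)$. $\square$

**Theorem 5.4** *There is an absolute constant $c$ such that, for all $n$ and all $k$ with $2\le k\le2^{n-1}$,*
$$\frac1{42}\cdot\frac{k\log(2^n/k)}{n\log k}\le h_{n,k}\le c\cdot\frac{k\log(2^n/k)}{n\log k}.$$

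**Proof.** The upper bound is Theorem 4.6. For the lower bound, put $m:=\min(n,\lceil2\log k\rceil)$, so that $\log k<m\le3\log k$. Threshold functions restrict to threshold functions on a face of the cube, so $h_{n,k}\ge h_{m,k}$.

Apply Lemma 5.2 in dimension $m$ with $l=h_{m,k}$, which lies between $1$ and $k$. This gives
$$7m^2\,h_{m,k}\ge\log\binom{2^m}k\ge k\,(m-\log k),$$
and hence
$$h_{n,k}\ge\frac k{21\log k}\cdot\frac{m-\log k}m.$$
If $m=n$, the last factor equals $\log(2^n/k)/n$. Otherwise it is at least $1/2$, while $\log(2^n/k)/n\le1$. $\square$

## 6 Conclusions

Theorem 5.3 gives a precise answer to the question in [14] about the complexity of most classification problems. In a smallest network for a typical problem, each hidden neuron accounts for $n^2-\Theta(n\log n)$ entries of the truth table. Theorem 5.4 replaces the single worst-case bound by one of the right order for each class size. In particular, $k$ binary patterns can always be distinguished from all other inputs by $O(k/\log k)$ hidden neurons, however many inputs there are. For fixed $\delta>0$ and $k\le2^{(1-\delta)n}$, this order cannot be improved.

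Two questions are left open. The first is the coefficient of $\log n/n$ in Theorem 5.3, which we have placed between $1$ and $9.5$. Of the upper value, $3.5$ comes from Proposition 3.6, and $6$ comes from the coordinates set aside in Proposition 2.5. The second is whether the worst case $h_n$ has a second-order term of the same order. The lower bound carries over, but the proof of (3.8) uses the randomness of the labelling in an essential way.

## References

[1] J. Aaronson, C. Groenland, A. Grzesik, T. Johnston, and B. Kielak, Exact hyperplane covers for subsets of the hypercube, *Discrete Mathematics* **344** (2021), 112490.

[2] D. Achlioptas and A. Coja-Oghlan, Algorithmic barriers from phase transitions, in: *Proc. 49th IEEE Symposium on Foundations of Computer Science* (2008), pp. 793–802.

[3] N. Alon, Perturbed identity matrices have high rank: proof and applications, *Combinatorics, Probability and Computing* **18** (2009), 3–15.

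[4] P. Baldi and R. Vershynin, The capacity of feedforward neural networks, *Neural Networks* **116** (2019), 288–311.

[5] E. B. Baum, On the capabilities of multilayer perceptrons, *Journal of Complexity* **4** (1988), 193–215.

[6] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press (2013).

[7] T. M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, *IEEE Transactions on Electronic Computers* **14** (1965), 326–334.

[8] R. Impagliazzo and M. Naor, Efficient cryptographic schemes provably as secure as subset sum, *Journal of Cryptology* **9** (1996), 199–216.

[9] T. Johnston, Exact hyperplane covers using $O(2^n/n^2)$ hyperplanes, arXiv:2612.40891 (2026).

[10] D. Kane and T. Tao, A bound on partitioning clusters, *Electronic Journal of Combinatorics* **24** (2017); arXiv:1702.00912.

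[11] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press (2014).

[12] A. M. Odlyzko, On subspaces spanned by random selections of $\pm1$ vectors, *Journal of Combinatorial Theory, Series A* **47** (1988), 124–133.

[13] R. L. Rivest, Learning decision lists, *Machine Learning* **2** (1987), 229–246.

[14] W. Wenzel, N. Ay, and F. Pasemann, Hyperplane arrangements separating arbitrary vertex classes in $n$-cubes, Preprint 35, Max-Planck-Institut für Mathematik in den Naturwissenschaften, Leipzig (1999).
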